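# One Trajectory Suffices: Global Guarantees for Nonlinear Control from Learned Locally Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally linear models can be learned without a curse of dimensionality, but their known finite-sample guarantees are local: given resets and no process noise, they find a stationary point. We show that they also give global guarantees, from a single trajectory. Consider an unknown smooth system that starts at a stable equilibrium and has uniformly controllable linearizations. No model class is given. Process and measurement noise are allowed, below a threshold independent of the dimension. We prove that one uninterrupted trajectory can emulate a simulator of the dynamics and their Jacobians at any state and input. With $d_u$ inputs, this yields a learner that needs $\widetilde O(Hd_u^2)$ steps to solve horizon-$H$ trajectory optimization with strongly convex costs to within a constant factor of the *global* optimum, up to a noise floor. The state stays bounded, and all constants are polynomial in the regularity parameters. Steering extends to systems with hidden state. Lower bounds show that stabilizability cannot replace controllability, that a constant factor must be lost, and that the exponent of $d_u$ is optimal for bounded inputs.

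## 1 Introduction

Model-based reinforcement learning alternates between fitting a model and planning on it. For nonlinear systems, theory struggles with both halves. Learning a smooth function uniformly takes a number of samples exponential in the dimension, and planning is nonconvex even with an exact model.

Pfrommer et al. (2023) avoid the first obstacle by fitting only the linearization along the current trajectory. Their learner reaches an approximate stationary point with polynomially many rollouts. The second obstacle remains: even for a pendulum, a stationary point may sit motionless away from the goal for an arbitrarily long horizon (Westenbroek et al., 2021). Their analysis also requires resets, exact state feedback and no process noise. It assumes that the iterates stay bounded, and its constants are exponential in the controllability window. This leaves the main question open: *can an unknown nonlinear system be controlled with a global guarantee, in polynomial time, from the one noisy trajectory that a physical system provides?*

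**Contributions.** We answer yes for smooth systems with uniformly controllable linearizations.

1. **One trajectory emulates a simulator** (Theorem 2). The learner can visit any state–input pair, however unstable the dynamics are there, measure the dynamics and their Jacobian, and return.
2. **Global trajectory optimization** (Theorem 1, Corollary 1). The learner attains a constant multiple of the globally optimal cost and can stabilize any prescribed equilibrium. The constant does not depend on the horizon, the dimension or the distance to the goal.
3. **Hidden state** (Theorem 3). With noisy outputs only, stabilizability and detectability suffice to find stationary periodic orbits, and controllable outputs can be steered globally. The number of steps does not depend on the state or output dimension.
4. **Limits** (Theorem 4). Without controllability, or for approximation factors close to one, exponentially many steps are necessary.

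**Proof Techniques.** A stabilized periodic orbit acts as a reset, because it repeats the same experiment in every period. The learner starts from the constant orbit and deforms it slowly, redesigning its controller at each step. Three facts keep this polynomial.

- Random dither estimates the closed-loop response with a dimension-free bias, even if the noise is biased or correlated.
- From the response of any adequate controller, two convex programs produce a new controller whose margins depend only on the plant. Margins therefore do not erode along the path.
- The defects of an infeasible reference can be repaired one at a time, each within a short window. The repairs add up and do not compound.

### 1.1 Related Work

We take from Pfrommer et al. (2023) the loop of estimating closed-loop Markov parameters and then updating the gains. Global results for local planners have needed a known model and extra structure. Westenbroek et al. (2021) assume a matching condition and a small input penalty. Roulet et al. (2022) assume surjective linearized dynamics and no input cost.

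The closest single-trajectory result is that of Berberich et al. (2022). Their data-driven MPC refits a local model while sliding along the manifold of steady states, and practically stabilizes the optimal reachable equilibrium. They assume that the closed loop is persistently exciting, and they do not bound the dependence on dimension. Meng et al. (2024) steer an unknown system within a short-horizon guaranteed reachable set.

Deforming a stabilized orbit is the idea of control-based continuation (Sieber and Krauskopf, 2008; Li and Dankowicz, 2022). Related ideas appear in quasi-static steering (Coron and Trélat, 2004), iterative closed-loop identification (Lee et al., 1993), and continuation for motion planning (Sussmann, 1993; Chitour, 2006). Our synthesis uses classical coprime factorizations (Vidyasagar, 1985). What we add is the polynomial guarantee, the simulator reduction and the global cost bound. We know of no earlier result of this kind for a nonparametric class.

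Other guarantees for nonlinear systems assume known features (Kakade et al., 2020; Mania et al., 2020) or pay for the metric entropy of a model class (Muehlebach et al., 2025), which for our class is exponential in the dimension. Without a stable start, transients can be exponential even for linear systems (Chen and Hazan, 2021); see also Xie and Guo (2000). The exponential lower bounds of Tsiamis et al. (2022) concern systems whose control-theoretic constants are themselves exponentially large.

## 2 Setting

We study the system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad \|w_t\|,\|v_t\|\le\omega,$$

with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$ and unknown $f,h$. The learner sees the *signal* $z_t=(y_t,u_t)$ and can never reset the state. The noise sequence is arbitrary, but independent of the learner's random bits. The bound $\omega>0$ is known. For a noiseless system it may be taken as small as desired.

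**Optimization Criteria.** A *path* $p$ consists of points $p_t=(p_t^x,p_t^u)$ for $0\le t<H$ and a final state $p_H=p_H^x$. Its *defects* are $\Delta_t(p)=p^x_{t+1}-f(p_t)$. Given costs $Q_t$ and a state $\xi_{\rm init}$, set

$$\mathcal J(p)=\sum_{t=0}^HQ_t(p_t),\qquad \mathcal J^\star=\inf\{\mathcal J(p):p_0^x=\xi_{\rm init},\ \Delta_t(p)=0\text{ for all }t\}.$$

**Desideratum 1.** After polynomially many steps, execute $H$-step runs that start near $\xi_{\rm init}$ and cost at most a constant multiple of $\mathcal J^\star$, up to the noise.

**Orbits and Feedback Policies.** Fix a period $T$. An *orbit* is a $T$-periodic sequence $o_t=(\bar x_t,\bar u_t)$ with $\bar x_{t+1}=f(o_t)$. Its signal is $z(o)_t=(h(\bar x_t),\bar u_t)$. Write $[A_t\ B_t]=Df(o_t)$ and $C_t=Dh(\bar x_t)$. A *variation* along $o$ is a solution of $\delta x_{t+1}=A_t\delta x_t+B_t\delta u_t$, and its signal is $\delta z_t=(C_t\delta x_t,\delta u_t)$.

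Our policies have memory $\ell$ and periodic coefficients:

$$u_t=b_t+\sum_{j=1}^\ell K_{t,j}z_{t-j}.$$

We write this as $\mathsf Kz=b$, where the *controller* $\mathsf K$ is the operator $(\mathsf Kz)_t=u_t-\sum_jK_{t,j}z_{t-j}$.

**Notation.** Vectors carry the Euclidean norm and matrices the operator norm. We set $\|a\|_\infty=\sup_t\|a_t\|$ and $\|a\|_{\ell_2}^2=\sum_t\|a_t\|^2$. For periodic sequences, $\|a\|_1$, $\|a\|_2$ and $\langle a,a'\rangle$ are averaged over a period. For a causal periodic operator $(\mathsf Ma)_t=\sum_{j\ge0}\mathsf M_{t,t-j}a_{t-j}$ and $\theta\in(0,1]$, let

$$\|\mathsf M\|_\theta=\sum_{j\ge0}\theta^{-j}\sup_t\|\mathsf M_{t,t-j}\|,$$

and omit the subscript when $\theta=1$. These norms are submultiplicative, and $\|\mathsf M\|$ bounds the gain of $\mathsf M$ and its adjoint in each sequence norm above. The map $\mathrm{clip}_\tau$ projects each entry of a sequence onto the ball of radius $\tau$.

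## 3 Algorithm

The learner always holds the system near some orbit. Algorithm 1 estimates that orbit and the closed-loop response around it. Algorithm 2 redesigns the controller and shifts the orbit. Algorithm 3 repeats these steps until given measurements $S_tz_t$ meet targets $\chi_t$. Parameters are set in the appendix, separately for each routine.

> **Algorithm 1: EstLocal$(\eta)$**
> 1. Wait for transients to decay, and record one period $\hat z$ of the signal.
> 2. Restart the clock at a multiple of $T$. Add to each input an independent dither $\zeta_t$, uniform on the sphere of radius $\sigma$.
> 3. Let $T'$ be the least multiple of $T$ exceeding $m$. For $1\le t\le T$ and $0\le j\le m$, set
> $$\hat{\mathsf G}_{t,t-j}=\frac{d_u}{N\sigma^2}\sum_{i=1}^N(z_{t+iT'}-\hat z_t)\,\zeta_{t+iT'-j}^\top .$$
> Set longer lags to zero.
> 4. Stop dithering, wait again, and return $(\hat z,\hat{\mathsf G})$.

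> **Algorithm 2: Move$(e)$**
> 1. For each $t_0$ and $\xi\in\mathbb R^{d_u}$, let $\hat q$ minimize $\|\hat{\mathsf G}q\|_{\ell_2}$ over $q$ supported on $[t_0,t_0+m]$ with $q_{t_0}=\xi$. Define $\tilde{\mathsf G}_{t,t_0}\xi=(\hat{\mathsf G}\hat q)_t$ for $0\le t-t_0\le\ell$, and set longer lags to zero.
> 2. Find a controller $\mathsf K'$ with $\|\mathsf K'\|_\theta\le2\Lambda_2$ and $\|\mathsf K'\tilde{\mathsf G}-I\|_\theta\le1/4$.
> 3. Install the policy $(\mathsf K',b')$ with $b'=\mathsf K'(\hat z+\hat{\mathsf G}e)$.

> **Algorithm 3: Steer$(S,\chi)$.** Repeat:
> 1. Run EstLocal$(\eta)$ and set $\hat g=S\hat z-\chi$. Stop if $\|\hat g\|_\infty\le12\nu$.
> 2. Set $a=-\mathrm{clip}_\tau(\hat g)$. Choose a periodic $e$ minimizing $\|e\|_\infty$ subject to $\|S\hat{\mathsf G}e-a\|_\infty\le\|a\|_\infty/8$.
> 3. Run Move$(e)$.

When the state is observed, the learner answers a simulator query at $(x,u)$ by steering an orbit through that point. The planner uses such queries on *windows*, which are paths of $n=2k$ steps, with $k$ the controllability window defined below. To *drag* a window is to move its end states to prescribed values by Newton steps that keep its defects small (Lemma A.8). An end that is not mentioned stays fixed.

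> **Algorithm 4: Plan$(r)$**, for a reference path $r$
> 1. Place the zero window on times $[-n,0]$ and drag its right end to $r_0^x$.
> 2. For $t=0,\dots,H-1$: append $p_t^u=r_t^u$ and the simulated state $p^x_{t+1}=\hat f(r_t)$. Then drag the right end of the window $[t+1-n,t+1]$ to $r_{t+1}^x$.
> 3. Discard negative times. Drag the left end of the window $[0,n]$ to $r_0^x$.
> 4. If $r_H^x\ne r_0^x$, drag the ends of a zero window to $r_H^x$ and $r_0^x$, and append it. Extend $p$ periodically.
> 5. Query the Jacobians along $p$ and compute their LQR gains $\hat F_t$, with identity costs.
> 6. Steer to $p_0$. From then on apply $u_t=p_t^u+\hat F_t(y_t-p_t^x)$.

## 4 Algorithm Analysis

One known number $L\ge2$ bounds all regularity constants. A matrix sequence $(M_t)$ is *$\Lambda$-stable* if $\|M_{t-1}\cdots M_s\|\le\Lambda(1-1/\Lambda)^{t-s}$ for all $t\ge s$.

**Assumption 1 (Regularity).** The Jacobians of $f$ and $h$ are $L$-Lipschitz and have norm at most $L$.

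**Assumption 2 (Stable start).** We have $f(0,0)=0$ and $\|x_0\|\le\omega$, and the constant sequence $\partial_xf(0,0)$ is $L$-stable.

Each upper bound uses one of the following two assumptions.

**Assumption 3 (Controllability).** We have $h(x)=x$, and the following holds for a known $k\le L$. For every $k$-step path $p$ with defects at most $1/L$ and all $\xi,\xi'$, the recursion $\delta x_{t+1}=Df(p_t)(\delta x_t,\delta u_t)$ has a solution with

$$\delta x_0=\xi,\qquad\delta x_k=\xi',\qquad\|(\delta x_t,\delta u_t)\|\le L\max\{\|\xi\|,\|\xi'\|\}\quad(t<k).$$

**Assumption 4 (Stabilizability and detectability).** Along every orbit of period $T$ there are $T$-periodic gains $F_t,W_t$ of norm at most $L$ such that $(A_t+B_tF_t)$ and $(A_t+W_tC_t)$ are $L$-stable.

Assumption 3 follows, with a larger $L$, from a uniform lower bound on controllability Gramians, the condition used by Pfrommer et al. (2023). See Appendix B.

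**Definition (Asymptotic notation).** We write $a\lesssim b$ or $a=O_\star(b)$ if $a\le L^cb$ for a universal constant $c$. A hypothesis $a\ll b$ means $a\le L^{-c}b$ for a sufficiently large universal $c$. No dimension, period, horizon or radius is hidden. The notation $\widetilde O_\star$ also hides polylogarithmic factors in the parameters of the statement, including $1/\omega$ and $1/\delta$.

Throughout, $R\ge1$. Each upper bound holds with probability at least $1-\delta$, and its algorithm runs in polynomial time in the real-number model.

**Theorem 1 (Global tracking).** *Suppose Assumptions 1–3 hold and $\omega\ll1$. Let $r$ be any path with $H\ge2k$ and $\|r\|_\infty\le R$. Algorithm 4 finishes learning within $\widetilde O_\star(HR^2d_u^2)$ steps. The system then alternates forever between $H$-step runs and $2k$-step returns, and the returns are omitted if $r^x_H=r^x_0$. Every run $p^{\rm run}$ starts within $O_\star(\omega)$ of $r_0^x$ and satisfies*

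$$\|p^{\rm run}_t-r_t\|\lesssim\omega+\max_{|s-t|\le2k}\|\Delta_s(r)\|\qquad(0\le t\le H).\tag{4.1}$$

*At all times, including during learning, $\|(x_t,u_t)\|\lesssim R$.*

The reference need not be anywhere near feasible. Taking it to be the sequence of cost minimizers gives Desideratum 1.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\omega\ll1$.*

*(a) Let $H\ge2k$, and let each $Q_t$ be nonnegative, $L$-smooth and $1/L$-strongly convex. Let their minimizers and $\xi_{\rm init}$ have norm at most $R$. After $\widetilde O_\star(HR^2d_u^2)$ steps, every run starts within $O_\star(\omega)$ of $\xi_{\rm init}$ and satisfies*

$$\mathcal J(p^{\rm run})\lesssim\mathcal J^\star+H\omega^2 .$$

*(b) Given any equilibrium $(x^\star,u^\star)$ of norm at most $R$, after $\widetilde O_\star(R^2d_u^2)$ steps the state stays within $O_\star(\omega)$ of $x^\star$ forever.*

These results rest on a reduction that other planners can also use.

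**Theorem 2 (Simulation).** *Suppose Assumptions 1–3 hold and $\omega\ll\eta\le1$. Given $(x,u)$ of norm at most $R$, the learner can compute $\hat f,\hat J$ with*

$$\|\hat f-f(x,u)\|\lesssim\omega,\qquad\|\hat J-Df(x,u)\|\le\eta$$

*in $\widetilde O_\star(d_u^2(R+\eta^{-2}))$ steps. States and inputs remain $O_\star(R)$. The system ends near the origin, so queries can be repeated adaptively.*

The method of moving between orbits needs neither state observations nor controllability.

**Theorem 3 (Hidden state).** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) (Global steering.) Let $S_t,\chi_t$ be periodic, with $\|S_t\|\le1$ and $\|S_t(h(0),0)-\chi_t\|\le R$. Some $S_t$ may have no rows. Suppose that along every orbit, each periodic $a$ equals $S\delta z$ for a periodic variation with $\|\delta z\|_\infty\le L\|a\|_\infty$. If $\omega\ll1$, Algorithm 3 stops within $\widetilde O_\star(TRd_u^2)$ steps, and its last policy keeps $\|S_tz_t-\chi_t\|\lesssim\omega$ forever. States and inputs remain $O_\star(R)$.*

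*(b) (Stationarity.) Let $Q_t(z)\ge0$ be periodic costs, with average $J_0$ on the initial orbit. Suppose their gradients are $L$-Lipschitz, and have norm at most $L$ along orbits of average cost at most $J_0$. If $\omega\ll\epsilon^2\le1$, then within $\widetilde O_\star(Td_u^2(1+J_0)\epsilon^{-4})$ steps the learner stabilizes an orbit $o$ with $|\langle\nabla Q(z(o)),\delta z\rangle|\le\epsilon\|\delta z\|_2$ for every periodic variation.*

**Theorem 4 (Lower bounds).** *In each part the state is scalar and observed exactly.*

*(a) For every learner and every $N$, there is a noiseless system with $d$ inputs, satisfying Assumptions 1, 2 and 4 with $L=64$, with the following property. The equilibrium $(1,0)$ is reachable in one step, yet with probability at least $1-Ne^{-3d/8}$ the state stays at $0$ for $N$ steps. For a fixed quadratic cost, all runs in this time cost at least $H\mathcal J^\star/2$.*

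*(b) Let $L\ge64$. There is a quadratic cost such that, for every learner and every $N$, some noiseless system with $d+1$ inputs satisfies Assumptions 1–3 and has the following property. With probability at least $1-Ne^{-3d/8}$, all runs within the first $N$ steps cost at least $L^2\mathcal J^\star/2048$. This holds even if a step may be spent on an exact simulator query.*

*(c) Let $\omega\le1\le B$, and let $d$ be sufficiently large in terms of $B$. The systems $f(x,u)=\langle\phi,u\rangle$ with $\phi\in\mathbb R^d$ and $\frac12\le\|\phi\|\le2$ satisfy Assumptions 1–3 with $L=4$. Suppose a learner keeps $\|u_t\|\le B$ and achieves $x_N\ge1/2$ with probability at least $1-(100B)^{-2}$, for every such system and noise sequence. Then $N\ge\omega^2d^2/(16\pi^2B^4)$.*

### 4.1 Analysis Overview

The invariant is that the current controller stabilizes the current orbit with a fixed margin. Under this invariant, EstLocal recovers the closed-loop response (Proposition A.4). Move then builds a controller with twice the required margin (Proposition A.5), and a small shift of the orbit uses up at most the surplus (Proposition A.6). The guarantee on the new controller does not inherit any constant from the old one, so the argument can be repeated indefinitely.

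Each round thus performs one inexact step on the set of orbits. Newton steps give steering, and gradient steps give stationarity. Under controllability, an orbit of period $k+1$ can be steered through any point, which gives the simulator. Finally, each drag in step 2 of Algorithm 4 moves the plan in proportion to one defect of the reference, and each time index takes part in at most $2k+1$ drags. This gives (4.1).

## A Formal Analysis

This appendix states the intermediate results and derives Theorems 1–3 from them. Appendix B discusses the assumptions. Appendices C–E prove the perturbation, estimation and synthesis results, and Appendix F proves Theorem 4.

### A.1 The Closed Loop

Fix a policy $(\mathsf K,b)$ with $\ell,\|\mathsf K\|\lesssim1$, and add an offset $e_t$ to its input. The extended state $s_t=(x_t,z_{t-1},\dots,z_{t-\ell})$ obeys $s_{t+1}=\Gamma_t(s_t,e_t)+n_t$, where $\|n_t\|\le2\omega$ and

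$$\Gamma_t(s_t,e_t)=\big(f(x_t,u_t),\,(h(x_t),u_t),\,z_{t-1},\dots,z_{t-\ell+1}\big),\qquad u_t=b_t+e_t+\sum_jK_{t,j}z_{t-j}.$$

The Jacobian of $\Gamma_t$ is bounded and Lipschitz, with constants $O_\star(1)$.

An orbit $o$ has an extended sequence $\bar s(o)$ that does not depend on the controller. It solves the noiseless closed loop when $b=\mathsf Kz(o)$. For this $b$, call $\mathsf K$ *$\Lambda$-good for $o$* if $\|\mathsf K\|\le\Lambda$ and the matrices $M_t=\partial_s\Gamma_t(\bar s_t,0)$ are $\Lambda$-stable.

Let $\mathsf K$ be $O_\star(1)$-good for $o$, and put $E_t=\partial_e\Gamma_t(\bar s_t,0)$. For bounded $e$, the recursion $\delta s_{t+1}=M_t\delta s_t+E_te_t$ has a unique bounded solution on $\mathbb Z$. Denote its signal by $\mathsf Ge$. This defines the *closed-loop response* $\mathsf G$, with $\|\mathsf G\|\lesssim1$. It satisfies

$$\mathsf K\mathsf G=I,\qquad\mathsf G\mathsf K\,\delta z=\delta z\quad\text{for every bounded variation along }o.\tag{A.1}$$

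The first identity is the linearized policy equation. The second holds because a bounded variation is a bounded closed-loop solution for the offset $\mathsf K\delta z$.

### A.2 Intermediate Results

**Lemma A.1 (Robust stability).** *Let $(M_t)$ be $\Lambda$-stable and $\|M_t'-M_t\|\le\beta\le1/(2\Lambda^2)$. Then $(M'_t)$ is $2\Lambda$-stable. Corresponding products of $j$ consecutive factors differ by at most $\Lambda^2\beta j(1-\frac1{2\Lambda})^{j-1}$.*

**Lemma A.2 (Tracking).** *Let $\Gamma_t$ be any maps whose Jacobians are bounded and Lipschitz with constants $O_\star(1)$. Suppose $\bar s_{t+1}=\Gamma_t(\bar s_t,0)$ and $(\partial_s\Gamma_t(\bar s_t,0))$ is $\Lambda$-stable, with $\Lambda\lesssim1$. There is $\rho=1/O_\star(1)$ with the following property. If $s_{t+1}=\Gamma_t(s_t,e_t)+n_t$, $\|s_0-\bar s_0\|\le\rho$ and $\|e_t\|,\|n_t\|\le a\le\rho$, then*

$$\|s_t-\bar s_t\|\lesssim\big(1-\tfrac1{2\Lambda}\big)^t\|s_0-\bar s_0\|+a .$$

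**Lemma A.3 (Nearby orbits).** *Let $\mathsf K$ be $O_\star(1)$-good for $o$, and let $e$ be periodic with $\|e\|_\infty\ll1$. There is an orbit $o'$ with $\mathsf Kz(o')=\mathsf Kz(o)+e$ and $\|o'-o\|_q\lesssim\|e\|_q$ for $q\in\{2,\infty\}$. The remainder $\mathrm{rem}=z(o')-z(o)-\mathsf Ge$ satisfies $\|\mathrm{rem}\|_\infty\lesssim\|e\|_\infty^2$ and $\|\mathrm{rem}\|_1\lesssim\|e\|_2^2$.*

Until the proof of Theorem 2, we work under Assumptions 1, 2 and 4. Appendix E fixes $\ell,\Lambda_0,\Lambda_2\lesssim1$ and $\theta$ in terms of $L$ alone. Take $\rho$ from Lemma A.2 for $2\Lambda_0$-good controllers.

We say that the learner **holds** $o$ if its controller is $2\Lambda_0$-good for $o$, $b=\mathsf Kz(o)$, and $\|s_t-\bar s_t(o)\|\le\rho$. It initially holds the zero orbit, using zero gains and $b=0$. Here we define the unused history by $z_t=(h(0),0)$ for $t<0$.

**Proposition A.4 (Estimation).** *Suppose the learner holds $o$ and $\omega\ll\eta\ll1$. EstLocal$(\eta)$ takes $\widetilde O_\star(Td_u^2/\eta^2)$ steps, keeps $\|s_t-\bar s_t\|\lesssim1$, and ends with $\|s_t-\bar s_t\|\lesssim\omega$. It returns $\hat z$ with $\|\hat z-z(o)\|_\infty\lesssim\omega$. Conditionally on the past, $\|\hat{\mathsf G}-\mathsf G\|\le\eta$ with probability at least $1-\delta$.*

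**Proposition A.5 (Synthesis).** *If $\mathsf K$ is $2\Lambda_0$-good for $o$ and $\|\hat{\mathsf G}-\mathsf G\|\le\eta\ll1$, then step 2 of Move is feasible, and every feasible $\mathsf K'$ is $\Lambda_0$-good for $o$.*

By a union bound, which costs only logarithmic factors, we assume from now on that all calls to EstLocal succeed.

### A.3 One Round

**Proposition A.6.** *Suppose the learner holds $o$, runs EstLocal$(\eta)$ with $\omega\ll\eta\ll1$, and runs Move$(e)$ with periodic $\|e\|_\infty\ll1$. It then holds an orbit $o'$ with $\|o'-o\|_q\lesssim\omega+\|e\|_q$ for $q\in\{2,\infty\}$, and*

$$\|z(o')-z(o)-\hat{\mathsf G}e\|_\infty\lesssim\omega+\eta\|e\|_\infty+\|e\|_\infty^2,\tag{A.2}$$

$$\|z(o')-z(o)-\hat{\mathsf G}e\|_1\lesssim\omega+\eta\|e\|_2+\|e\|_2^2.\tag{A.3}$$

*Whenever it holds $o'$, it can hold $o$ again by waiting $\widetilde O_\star(1)$ steps and reinstalling the old policy.*

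*Proof.* By Proposition A.5, $\mathsf K'$ is $\Lambda_0$-good for $o$. Let $\mathsf G'$ be its response along $o$. We have $b'=\mathsf K'z(o)+e'$, where

$$e'=\mathsf K'(\hat z-z(o)+\hat{\mathsf G}e),\qquad\|e'\|_q\lesssim\omega+\|e\|_q.$$

Apply Lemma A.3 to $\mathsf K'$ and $e'$ to obtain $o'$ with $b'=\mathsf K'z(o')$. Since $\mathsf Ge$ is the signal of a bounded variation, (A.1) gives $\mathsf G'\mathsf K'\mathsf Ge=\mathsf Ge$. Hence

$$\mathsf G'e'-\hat{\mathsf G}e=\mathsf G'\mathsf K'(\hat z-z(o))+(\mathsf G'\mathsf K'-I)(\hat{\mathsf G}-\mathsf G)e .$$

Adding the remainder from Lemma A.3 proves (A.2) and (A.3).

Since $\|o'-o\|_\infty\ll1$, Lemma A.1 shows that $\mathsf K'$ is $2\Lambda_0$-good for $o'$. Also $\|\bar s(o')-\bar s(o)\|_\infty\le\rho/2$, and the current state is within $O_\star(\omega)\le\rho/2$ of $\bar s(o)$. So the learner holds $o'$. Conversely, waiting brings the state within $\rho/2$ of $\bar s(o')$ by Lemma A.2, and hence within $\rho$ of $\bar s(o)$. ∎

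The next lemma is used both for steering and for planning.

**Lemma A.7 (Clipped Newton steps).** *Let $\tau\ge12\nu>0$. Consider an iteration on a residual $g$, which is a tuple of vectors. At each step we know $\hat g$ with $\|\hat g-g\|_\infty\le\nu$, and stop if $\|\hat g\|_\infty\le12\nu$. Otherwise we set $a=-\mathrm{clip}_\tau(\hat g)$ and obtain $g^+$ with*

$$\|g^+-g-a\|_\infty\le\|a\|_\infty/4+\nu.\tag{A.4}$$

*Starting from $g^0$, the iteration stops within $O(\|g^0\|_\infty/\tau+\log(\tau/\nu))$ steps, with $\|g\|_\infty\le13\nu$. Each step has $\|a\|_\infty\ge12\nu$, and these norms sum to at most $2\|g^0\|_\infty$. In each step, an entry of norm at most $\tau/2$ keeps that bound.*

*Proof.* We have $\|a\|_\infty=\min\{\tau,\|\hat g\|_\infty\}\ge12\nu$ and $\|\hat g+a\|_\infty=\|\hat g\|_\infty-\|a\|_\infty$. Therefore

$$\|g^+\|_\infty\le\|g\|_\infty-\tfrac34\|a\|_\infty+3\nu\le\|g\|_\infty-\tfrac12\|a\|_\infty .$$

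Telescoping bounds the sum. The step count follows because $\|a\|_\infty\ge\min\{\tau,\|g\|_\infty/2\}$ and the iteration stops once $\|g\|_\infty\le11\nu$. An entry of norm at most $\tau/2$ is not clipped, so its new norm is at most $\tau/4+2\nu\le\tau/2$. ∎

### A.4 Concluding the Proofs

**Proof of Theorem 3(a).** Let $g=Sz(o)-\chi$ for the orbit currently held. Given $a$, take the variation $\delta z$ from the hypothesis. By (A.1), $e_0=\mathsf K\delta z$ satisfies $S\mathsf Ge_0=a$ and $\|e_0\|_\infty\lesssim\|a\|_\infty$. For $\eta\ll1$ we get $\|S\hat{\mathsf G}e_0-a\|_\infty\le\|a\|_\infty/16$. So the chosen $e$ has $\|e\|_\infty\lesssim\|a\|_\infty\le\tau$. By (A.2),

$$\|g^+-g-a\|_\infty\le\tfrac18\|a\|_\infty+O_\star\big(\omega+(\eta+\tau)\|a\|_\infty\big).$$

Fix $\eta$ and $\tau$ as sufficiently small powers of $1/L$, and $\nu=L^c\omega$ with $c$ sufficiently large. Then (A.4) holds, and $\tau\ge12\nu$ because $\omega\ll1$.

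By Lemma A.7 there are $\widetilde O_\star(R)$ rounds, each of $\widetilde O_\star(Td_u^2)$ steps. The orbit moves in total by $O_\star(\sum(\omega+\|a\|_\infty))=O_\star(R)$, and the system stays within $O_\star(1)$ of it. The last orbit has residual at most $13\nu$, and Lemma A.2 keeps the system within $O_\star(\omega)$ of it forever. ∎

**Proof of Theorem 3(b).** In each round, run EstLocal$(\eta)$ and form $\gamma=\hat{\mathsf G}^\top\nabla Q(\hat z)$. Then $\|\gamma\|_\infty\lesssim1$ and $\|\gamma-\mathsf G^\top\nabla Q(z(o))\|_2\lesssim\eta$. Put $\epsilon_0=\epsilon/(4\Lambda_0)$, and take $\eta=\epsilon_0/L^c$ with $c$ sufficiently large.

If $\|\gamma\|_2\le\epsilon_0$, stop. By (A.1), every periodic variation satisfies

$$|\langle\nabla Q(z(o)),\delta z\rangle|=|\langle\mathsf G^\top\nabla Q(z(o)),\mathsf K\delta z\rangle|\le2\epsilon_0\cdot2\Lambda_0\|\delta z\|_2=\epsilon\|\delta z\|_2 .$$

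Otherwise run Move$(-\alpha\gamma)$, with $\alpha$ a sufficiently small power of $1/L$. By smoothness of $Q$ and Proposition A.6, the average cost changes by at most

$$-\alpha\|\gamma\|_2^2+O_\star\big(\omega+\eta\alpha\|\gamma\|_2+\alpha^2\|\gamma\|_2^2\big)\le-\alpha\epsilon_0^2/2,$$

where we used $\omega\ll\epsilon^2$. The cost therefore never exceeds $J_0$. There are $O_\star(1+J_0/\epsilon^2)$ rounds, each of $\widetilde O_\star(Td_u^2/\epsilon^2)$ steps. ∎

**Proof of Theorem 2.** Take $T=k+1$. We first check Assumption 4, with a power of $L$ in place of $L$. Since $C_t=I$, the gains $W_t=-A_t$ give $A_t+W_tC_t=0$. By Assumption 3, any $\delta x$ can be driven to zero in $k$ steps at quadratic cost $O_\star(\|\delta x\|^2)$. Lemma E.1 then supplies $F_t$.

Let $S_0=I$ and $\chi_0=(x,u)$, and let $S_t$ have no rows at the other phases. Given $a=(\delta x_0,\delta u_0)$, set $\delta x_1=Df(o_0)a$ and use Assumption 3 to join $\delta x_1$ to $\delta x_{k+1}=\delta x_0$. This is a periodic variation of size at most $L^2\|a\|$. By the proof of Theorem 3(a), after $\widetilde O_\star(Rd_u^2)$ steps the learner holds an orbit with $\|o_0-(x,u)\|\lesssim\omega$.

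Run EstLocal$(\eta')$ with $\eta'=\eta/L^c$. On periodic signals, let $P_0$ extract the entry at time $0$ and $P_1$ the state at time $1$. Then $\hat f=P_1\hat z$ is within $O_\star(\omega)$ of $f(x,u)$.

Regard $P_0\mathsf G$ and $P_1\mathsf G$ as matrices acting on $\mathbb R^{Td_u}$, and recall that $T\lesssim1$. Every $\mathsf Ge$ is a variation, so $P_1\mathsf G=Df(o_0)P_0\mathsf G$. The variation constructed above and (A.1) show that $P_0\mathsf G$ has a right inverse of norm $O_\star(1)$. The same then holds for $P_0\hat{\mathsf G}$. Setting $\hat J=P_1\hat{\mathsf G}(P_0\hat{\mathsf G})^\dagger$ gives

$$\hat J-Df(o_0)=(P_1-Df(o_0)P_0)(\hat{\mathsf G}-\mathsf G)(P_0\hat{\mathsf G})^\dagger .$$

Thus $\|\hat J-Df(x,u)\|\lesssim\eta'+\omega$, and this error is at most $\eta$ for $c$ large and $\omega\ll\eta$.

Finally, reinstall the stored policies in reverse order, as in Proposition A.6. After $\widetilde O_\star(R)$ steps the learner holds the zero orbit again, so no error carries over to the next query. ∎

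For the planner, let $\nu\in[\omega,O_\star(\omega)]$ bound the simulator's error in $f$. Call a path *tight* if its defects are at most $26L\nu$. All queries use a Jacobian accuracy $\eta_0$ that is a sufficiently small fixed power of $1/L$.

**Lemma A.8 (Dragging).** *Let $p$ be a tight window, and let $\xi,\xi'$ be within distance $D$ of its left and right end states. If $\omega\ll1$, then $\widetilde O_\star(1+D)$ queries produce a tight window with end states exactly $\xi,\xi'$. The output and all queried points are within $O_\star(\omega+D)$ of the corresponding points of $p$.*

*Proof.* Define $g(p)=(p_0^x-\xi,\ \Delta_0(p),\dots,\Delta_{n-1}(p),\ p_n^x-\xi')$. Suppose the defects are at most $1/L$. We claim that every $a$ has a preimage under $Dg(p)$ of norm at most $\kappa\|a\|_\infty$, where $\kappa=(n+2)L$. By superposition it suffices to treat one entry at a time, using Assumption 3 and setting all unmentioned coordinates to zero.

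- For the left end, go from the prescribed value at time $0$ to zero at time $k$.
- For the right end, go from zero at time $k$ to the prescribed value at time $2k$.
- For a defect $a_t$ with $t<k$, start from $\delta x_{t+1}=a_t$ and reach zero $k$ steps later.
- For a defect $a_t$ with $t\ge k$, go from zero at time $t+1-k$ to $-a_t$ at time $t+1$, and then replace $\delta x_{t+1}$ by zero.

This proves the claim. The estimate $\widehat{Dg}$ has error at most $\eta_0\le1/(2\kappa)$ in the induced sup norm. Repeatedly correcting the remaining error and summing a geometric series shows that

$$\text{every }a\text{ has a solution of }\ \widehat{Dg}\,\delta p=a\ \text{ with }\ \|\delta p\|_\infty\le2\kappa\|a\|_\infty.\tag{A.5}$$

Run the iteration of Lemma A.7, updating $p\leftarrow p+\delta p$ with a solution as in (A.5). By Taylor's theorem,

$$\|g^+-g-a\|_\infty\le\eta_0\|\delta p\|_\infty+L\|\delta p\|^2_\infty\le\|a\|_\infty/4$$

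when $\eta_0$ and $\tau\le1/L$ are sufficiently small powers of $1/L$. The defects start below $\tau/2$ since $\omega\ll1$. By induction and the last assertion of Lemma A.7 they stay there, so (A.5) remains available.

Since $\|g^0\|_\infty\lesssim\omega+D$, Lemma A.7 bounds both the number of steps and the total displacement. At termination all entries of $g$ are at most $13\nu$. Overwrite the end states by $\xi,\xi'$. This raises the first and last defects by at most $13L\nu$ each, so the window is tight. ∎

**Proof of Theorem 1.** Write $D_t=\|\Delta_t(r)\|\le(L+1)R$.

*The plan.* The zero window is tight. At the start of iteration $t$ of step 2 we have $p_t^x=r_t^x$, so the appended defect is at most $\nu$. A drag leaves its fixed end unchanged, so it alters no defect outside its window. Hence the plan is always tight, and the end states in step 4 match exactly.

Iteration $t$ drags by at most $D_t+\nu$. For $s<H$, the point $p_s$ equals $r_s$ when its input is appended, and within step 2 it is moved only in iterations $s,\dots,s+n-1$. In particular, step 3 drags by $O_\star(\omega+\max_{t<n}D_t)$, and it moves only points with $s<n$. Also $p_H=r_H$. By Lemma A.8,

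$$\|p_s-r_s\|\lesssim\omega+\max_{|t-s|\le n}D_t\qquad(0\le s\le H).\tag{A.6}$$

Every point, including those at negative times and in the return window, is moved $O(n)$ times by $O_\star(R)$. So all queries have norm $O_\star(R)$. There are $\widetilde O_\star(HR)$ queries, and each takes $\widetilde O_\star(Rd_u^2)$ steps by Theorem 2.

*The gains.* Let $(\hat A_t,\hat B_t)$ be the Jacobians from step 5. Apply (A.5) with $a=(\xi,0,\dots,0)$ to any window of the periodic plan. It shows that the estimated system can be driven from $\xi$ to zero at cost $O_\star(\|\xi\|^2)$. Lemma E.1, with $C_t=I$ and $W_t=-\hat A_t$, gives $\|\hat F_t\|\lesssim1$ and $O_\star(1)$-stability of $(\hat A_t+\hat B_t\hat F_t)$. These constants are uniform over $\eta_0\le1/(2\kappa)$. So for $\eta_0\ll1$, Lemma A.1 gives $O_\star(1)$-stability with the true Jacobians along $p$.

*Execution.* Steering as in Theorem 2 brings the state within $O_\star(\omega)$ of $p_0^x$ at phase zero. Apply Lemma A.2 to

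$$\Gamma_t(x,e)=f\big(x,\ p_t^u+\hat F_t(x-p_t^x)+e\big)+\Delta_t(p),\qquad e_t=\hat F_tv_t,\qquad n_t=w_t-\Delta_t(p),$$

for which $p^x$ is an exact solution. It gives $\|(x_t,u_t)-p_t\|\lesssim\omega$ for all later times. Together with (A.6), this proves the theorem. ∎

**Proof of Corollary 1.** For (a), let $\mu_t$ minimize $Q_t$, and put $\underline{\mathcal J}=\sum_tQ_t(\mu_t)\in[0,\mathcal J^\star]$. Take $r=\mu$, except that $r_0^x=\xi_{\rm init}$. For any defect-free path $p^*$ from $\xi_{\rm init}$, strong convexity gives

$$\|\xi_{\rm init}-\mu_0^x\|^2+\sum_t\|p_t^*-r_t\|^2=\sum_t\|p_t^*-\mu_t\|^2\le2L\big(\mathcal J(p^*)-\underline{\mathcal J}\big).$$

Moreover $\|\Delta_t(r)\|\le\|p^*_{t+1}-r_{t+1}\|+L\|p_t^*-r_t\|$. Squaring and summing (4.1), and taking the infimum over $p^*$, gives

$$\sum_t\|p_t^{\rm run}-\mu_t\|^2\lesssim H\omega^2+\mathcal J^\star-\underline{\mathcal J}.$$

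By smoothness, $\mathcal J(p^{\rm run})\le\underline{\mathcal J}+\frac L2\sum_t\|p^{\rm run}_t-\mu_t\|^2\lesssim\mathcal J^\star+H\omega^2$.

For (b), use the constant reference with $H=2k$. Its defects vanish and no return is needed. ∎

**Computation.** Apart from the LQR gains, the algorithms solve least-squares problems and convex norm programs of polynomial size. The inequality constraints have slack, and the norm minimizations in Steer and in dragging need only be solved within a constant factor.

By Lemma A.1, the gains $\hat F_t$ are needed only to accuracy $1/O_\star(1)$. Suppose the LQR value is at most $\mu\|\xi\|^2$. An optimal $j$-step solution from a unit vector visits a state of squared norm at most $\mu/j$. Switching there to the infinite-horizon optimum shows that the two values differ by at most $\mu^2/j$. So $O_\star(1)$ Riccati iterations per phase suffice.

## B Discussion and Extensions

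**Controllability.** Suppose the $k$-step controllability Gramian is at least $\lambda I$ along every defect-free path. A path with defects at most $1/L'$ is within $kL^k/L'$ of the defect-free path with the same initial state and inputs. For $L'=\mathrm{poly}(L^k,1/\lambda)$ its Gramian is therefore at least $\lambda I/2$, and minimum-energy inputs verify Assumption 3 with $L'$. This conversion is the only place where an exponential in $k$ can arise.

Assumption 3 can also be checked directly. Consider the mechanical model

$$x^{(1)}_{t+1}=x^{(1)}_t+\mathsf h\,x^{(2)}_t,\qquad x^{(2)}_{t+1}=x^{(2)}_t+\mathsf h\,(\psi(x_t)+u_t),$$

in any dimension, with step $\mathsf h\le1$ and an unknown force $\psi$ whose Jacobian is bounded and Lipschitz. The first input sets the final position and the second sets the final velocity. So $k=2$, and $L$ is polynomial in $1/\mathsf h$ and the bounds on $\psi$. In particular, Corollary 1 covers swinging up an array of coupled damped pendula from a stable rest position.

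**Bounded regions.** The proofs of Theorems 1, 2 and 3(a) use the assumptions only at states and inputs of norm $O_\star(R)$. They need not hold elsewhere.

**Limitations.** We have not optimized the powers of $L$, and we do not claim that the algorithm is practical. The noise must be below $L^{-c}$ and must not react to the dither, and the guarantees have a noise floor. Pfrommer et al. (2023) work in continuous time and tolerate Gaussian observation noise of any variance, because their feedback uses the exact state. Our theorems therefore do not formally contain theirs. Hard constraints, large disturbances, and systems that are controllable only through Lie brackets are not treated here.

## C Taylor Expansions of the Dynamics

**Proof of Lemma A.1.** Expand a product of $j$ factors $M_t+(M_t'-M_t)$. The terms with $i$ perturbations have total norm at most $\binom ji\Lambda^{i+1}\beta^i(1-1/\Lambda)^{j-i}$. Summing over $i\ge0$ gives

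$$\Lambda(1-1/\Lambda+\Lambda\beta)^j\le\Lambda\big(1-\tfrac1{2\Lambda}\big)^j.$$

Summing over $i\ge1$ and applying the mean value theorem gives the second claim. ∎

**Proof of Lemma A.2.** Put $\delta s_t=s_t-\bar s_t$. Then $\delta s_{t+1}=M_t'\delta s_t+O_\star(a)$, where $M_t'$ is the average of $\partial_s\Gamma_t(\cdot,0)$ over the segment from $\bar s_t$ to $s_t$. It differs from $\partial_s\Gamma_t(\bar s_t,0)$ by $O_\star(\|\delta s_t\|)$.

If these differences are at most $1/(2\Lambda^2)$ before time $t$, then Lemma A.1 and variation of constants give the claimed bound at time $t$. That bound is $O_\star(\rho)$. For $\rho$ a sufficiently small power of $1/L$, the difference at time $t$ is again at most $1/(2\Lambda^2)$, and induction applies. ∎

**Proof of Lemma A.3.** Let $\mathsf U$ send $a$ to the bounded solution of $\delta s_{t+1}=M_t\delta s_t+a_t$, so that $\|\mathsf U\|\lesssim1$. A periodic sequence $\bar s+\delta s$ solves the noiseless closed loop with offset $e$ exactly when

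$$\delta s=\mathsf U\big(Ee+\Psi(\delta s,e)\big),$$

where $\Psi_t$ is the first-order Taylor remainder of $\Gamma_t$. We have $\|\Psi_t\|\lesssim\|\delta s_t\|^2+\|e_t\|^2$, and the derivative of $\Psi_t$ in $\delta s_t$ has norm $O_\star(\|\delta s_t\|+\|e_t\|)$.

For $\|e\|_\infty\ll1$, the right side is therefore a contraction of a sup-norm ball of periodic sequences of radius $O_\star(\|e\|_\infty)$. Its fixed point is $\bar s(o')-\bar s(o)$ for an orbit with $\mathsf Kz(o')=\mathsf Kz(o)+e$.

The equation also gives $\|\delta s\|_2\lesssim\|e\|_2+\|\delta s\|_\infty\|\delta s\|_2$. Absorbing the last term yields $\|\delta s\|_2\lesssim\|e\|_2$. Finally, $\mathrm{rem}$ is the signal component of $\mathsf U\Psi$, and both remainder bounds follow. ∎

## D Estimation Proofs

**Proof of Proposition A.4.** By Lemma A.2, a wait of $O_\star(\log(1/\omega))$ steps, taken to be at least $\ell$, reduces $\|s_t-\bar s_t\|$ to $O_\star(\omega)$. This proves the claim on $\hat z$. Take $\sigma=\eta/L^c\ge\omega$. For any dithers in the *ball* of radius $\sigma$, Lemma A.2 gives $\|s_t-\bar s_t\|\lesssim\sigma$. The final wait again reduces this to $O_\star(\omega)$.

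*Bias.* Condition on the past and on the whole noise sequence. Then $z_t$ is a continuously differentiable function of the dithers. By the chain rule, $\partial z_t/\partial\zeta_{t-j}$ is the same product of Jacobians of $\Gamma$ that defines $\mathsf G_{t,t-j}$, evaluated at points within $O_\star(\sigma)$ of the orbit. By Lemma A.1,

$$\Big\|\frac{\partial z_t}{\partial\zeta_{t-j}}-\mathsf G_{t,t-j}\Big\|\le\beta_j,\qquad\beta_j=O_\star(\sigma)\,(j+1)\Big(1-\frac1{4\Lambda_0}\Big)^j .$$

For a $C^1$ map $\varphi$ on the ball of radius $\sigma$, the divergence theorem gives the identity used by Flaxman et al. (2005):

$$\frac{d_u}{\sigma^2}\,\mathbb E_{\rm sphere}[\varphi(\zeta)\zeta^\top]=\mathbb E_{\rm ball}[D\varphi(\zeta)].$$

Fix $t$ and $j\le m$. Let $X_i=d_u\sigma^{-2}(z_{t+iT'}-\hat z_t)\zeta^\top_{t+iT'-j}$, and let $\mathcal F_i$ be generated by the dithers up to time $t+iT'$. Then $X_i$ is $\mathcal F_i$-measurable. Since $j<T'$, the dither $\zeta_{t+iT'-j}$ is not among those generating $\mathcal F_{i-1}$. Applying the identity to this dither, with all others fixed, gives

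$$\|\mathbb E[X_i\mid\mathcal F_{i-1}]-\mathsf G_{t,t-j}\|\le\beta_j.$$

Since $\sum_j\beta_j\lesssim\sigma$, the total bias is at most $\eta/3$ for $c$ large.

*Truncation.* For $m=O_\star(\log(1/\eta))$ large enough, the lags of $\mathsf G$ beyond $m$ contribute at most $\eta/3$.

*Fluctuation.* The matrix $X_i$ has rank one, so its Frobenius norm is $O_\star(d_u)$. We use Pinelis (1994, Theorem 3.5): a sum of $N$ Hilbert-space martingale differences, each of norm at most $B$, has norm at least $a$ with probability at most $2\exp(-a^2/(2NB^2))$. Take

$$N=O_\star\big(d_u^2m^2\eta^{-2}\log(4Tm/\delta)\big).$$

With probability at least $1-\delta$, all $T(m+1)$ averages of $X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]$ have norm at most $\eta/(3(m+1))$.

The three errors sum to at most $\eta$. Dithering lasts at most $(N+1)(T+m)$ steps. ∎

## E Controller Synthesis

We first need a quantitative form of a classical fact about LQR (cf. Anderson and Moore, 1981).

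**Lemma E.1.** *Let $(A_t,B_t,C_t,W_t)$ be periodic with norms $O_\star(1)$, and let $(A_t+W_tC_t)$ be $O_\star(1)$-stable. Suppose that from every time $t_0$ and state $\xi$, some solution of the linear system has $\sum_{t\ge t_0}\|\delta z_t\|^2\lesssim\|\xi\|^2$. Then this sum has a unique minimizer, given by periodic feedback $\delta u_t=F_t^*\delta x_t$. Moreover $\|F_t^*\|\lesssim1$, and $(A_t+B_tF_t^*)$ is $O_\star(1)$-stable.*

*Proof.* The square-summable signals starting from $\xi$ form a nonempty closed affine subspace of $\ell_2$. Its minimum-norm element is unique and linear in $\xi$. A tail of a minimizer is again a minimizer. This gives periodic linear feedback, and the cost bound gives $\|F_t^*\|\lesssim1$.

Writing $\delta y_t=C_t\delta x_t$, we have

$$\delta x_{t+1}=(A_t+W_tC_t)\delta x_t+B_t\delta u_t-W_t\delta y_t .\tag{E.1}$$

So along a minimizer, the tail sums $V_t=\sum_{s\ge t}\|\delta x_s\|^2$ satisfy $V_t\le\mu\|\delta x_t\|^2$ with $\mu\lesssim1$. Then $V_{t+1}=V_t-\|\delta x_t\|^2\le(1-1/\mu)V_t$, and hence $\|\delta x_t\|^2\le\mu(1-1/\mu)^{t-t_0}\|\xi\|^2$. ∎

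**Proof of Proposition A.5.**

*Step 1: a factorization that depends only on the plant.* Assumption 4 supplies the hypotheses of Lemma E.1 along $o$. Let $\mathsf G^*$ map $e$ to the signal produced by $\delta u_t=F_t^*\delta x_t+e_t$. Let $(\mathsf K^*\delta z)_t=\delta u_t-F_t^*\hat x_t$, where $\hat x$ is the output of the stable recursion (E.1) driven by $\delta z$. On the response to an impulse, $\hat x=\delta x$. Hence $\mathsf K^*\mathsf G^*=I$.

Choose $2\le\Lambda_1\lesssim1$, depending only on $L$, so that $(A_t+B_tF_t^*)$ is $\Lambda_1$-stable and the lag-$j$ blocks of both operators are at most $\Lambda_1(1-1/\Lambda_1)^j$. Set

$$\Lambda_2=2\Lambda_1^2,\qquad\ell=\lceil2\Lambda_1\log(32\Lambda_2^2)\rceil,\qquad\theta=1-1/\ell .$$

Then $(1-1/\Lambda_1)/\theta\le1-1/(2\Lambda_1)$ and $\theta^{-\ell}\le4$. It follows that $\|\mathsf G^*\|_\theta,\|\mathsf K^*\|_\theta\le\Lambda_2$, and that lags beyond $\ell$ contribute at most $1/(32\Lambda_2)$ to either norm.

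*Step 2: least squares recovers $\mathsf G^*$.* Fix $t_0$ and a unit vector $\xi$. Let $\mathcal V$ be the affine space of square-summable signals of variations that vanish before $t_0$ and have $\delta u_{t_0}=\xi$. By Lemma E.1, its minimum-norm element is $z^*=(\mathsf G^*_{t,t_0}\xi)_t$.

Every $q$ that is feasible in step 1 of Move has $\mathsf Gq\in\mathcal V$. Since $q=\mathsf K\mathsf Gq$,

$$\|(\hat{\mathsf G}-\mathsf G)q\|_{\ell_2}\le2\Lambda_0\eta\,\|\mathsf Gq\|_{\ell_2}.\tag{E.2}$$

In particular $\hat{\mathsf G}$ is injective, so $\hat q$ is unique and linear in $\xi$.

By (A.1), $z^*=\mathsf Gq^*$ for $q^*=\mathsf Kz^*$. This sequence vanishes before $t_0$, has $q^*_{t_0}=\xi$, and satisfies $\|q_t^*\|\lesssim\theta^{t-t_0}$. For $m=O_\star(\log(1/\eta))$ large enough, its truncation to $[t_0,t_0+m]$ is feasible and within $\eta$ of it in $\ell_2$. Comparing $\hat q$ with this truncation and using (E.2) gives $\|\mathsf G\hat q\|_{\ell_2}\le\|z^*\|_{\ell_2}+O_\star(\eta)$. Since $z^*$ is orthogonal to $\mathcal V-z^*$,

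$$\|\mathsf G\hat q-z^*\|_{\ell_2}^2=\|\mathsf G\hat q\|_{\ell_2}^2-\|z^*\|^2_{\ell_2}\lesssim\eta .$$

Using (E.2) again, each block of $\tilde{\mathsf G}-\mathsf G^*$ at lag at most $\ell$ has norm $O_\star(\sqrt\eta)$. For $\eta\ll1$,

$$\|\tilde{\mathsf G}-\mathsf G^*\|_\theta\le4(\ell+1)\,O_\star(\sqrt\eta)+\frac1{32\Lambda_2}\le\frac1{16\Lambda_2}.$$

*Step 3: the convex program.* The value $\hat x_t$ depends only on signals before time $t$. So the truncation $\mathsf K^*_\ell$ of $\mathsf K^*$ to lags at most $\ell$ is a controller. It has $\|\mathsf K_\ell^*\|_\theta\le\Lambda_2$ and $\|\mathsf K_\ell^*\tilde{\mathsf G}-I\|_\theta\le\frac1{16}+\frac1{32}$, so it is strictly feasible.

Conversely, every feasible $\mathsf K'$ has $\|\mathsf K'\mathsf G^*-I\|_\theta\le\frac14+\frac18<\frac12$. By the Neumann series, $\mathsf K'\mathsf G^*$ has a causal inverse with $\|(\mathsf K'\mathsf G^*)^{-1}\|_\theta\le2$.

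*Step 4: internal stability.* Run the linearized closed loop of $\mathsf K'$, without offsets, from a unit extended state at time $t_0$. Let $\delta z$ be its signal, equal to the stored history on $[t_0-\ell,t_0)$ and zero earlier. Let $z^0$ agree with $\delta z$ before $t_0$, and from $t_0$ on be the signal produced from $\delta x_{t_0}$ by the feedback $F^*$. Then $\|z_t^0\|\lesssim\theta^{t-t_0}$ for all $t$.

Set $e_t=\delta u_t-F_t^*\delta x_t$ for $t\ge t_0$, and $e_t=0$ earlier. By linearity, $\delta z=z^0+\mathsf G^*e$. All sums here are finite, because the sequences vanish in the remote past. The policy enforces $(\mathsf K'\delta z)_t=0$ for $t\ge t_0$, so

$$e=-(\mathsf K'\mathsf G^*)^{-1}\big(\mathbf 1_{t\ge t_0}\,\mathsf K'z^0\big).$$

If $\|a_t\|\le\theta^{t-t_0}$ for all $t$, then $\|(\mathsf Ma)_t\|\le\|\mathsf M\|_\theta\,\theta^{t-t_0}$. Therefore $\|e_t\|,\|\delta z_t\|\lesssim\theta^{t-t_0}$. The same bound holds for $\delta x_t$, since $\delta x_{t+1}=(A_t+B_tF_t^*)\delta x_t+B_te_t$ and $(1-1/\Lambda_1)/\theta\le1-1/(2\Lambda_1)$. It therefore holds for the whole extended state.

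The constants in Steps 1, 3 and 4 do not involve the old controller, which affected only how small $\eta$ had to be in Step 2. So $\mathsf K'$ is $\Lambda_0$-good for some $\Lambda_0\lesssim1$ that depends only on $L$.

Finally, with zero gains at the zero orbit, the linearized closed loop is the stable matrix $\partial_xf(0,0)$ feeding a shift register of length $\ell$. We take $\Lambda_0$ large enough that this initial controller is $\Lambda_0$-good as well. ∎

## F Lower Bounds

Parts (a) and (b) hide a bump in a random direction, in the manner of Nemirovski and Yudin (1983). Let $\psi(u)=(1-4\|u\|^2)_+^2$ on $\mathbb R^d$. It equals $1$ at the origin and vanishes for $\|u\|\ge1/2$. Its gradient is $32$-Lipschitz and has norm at most $8$.

Let $\phi$ be uniform on the unit sphere. If $\|u-\phi\|<1/2$, then $\langle\phi,u/\|u\|\rangle>\sqrt3/2$. For a unit vector $e$ and $0\le a<1$, the cap $\{\langle\phi,e\rangle\ge a\}$ has measure at most $\exp(-da^2/2)$ (Ball, 1997, Lemma 2.2). Hence

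$$\mathbb P(\|u-\phi\|<1/2)\le e^{-3d/8}\quad\text{for each fixed }u.\tag{F.1}$$

**Proof of Theorem 4(a).** Let $f(x,u)=\psi(u-(1-x)\phi)$ and $x_0=0$. The map vanishes near the origin, and its Jacobian is bounded and Lipschitz with constant $64$. Everywhere $A=B\phi$, so $F=-\phi$ gives $A+BF=0$, and $W=-A$ gives $A+WC=0$. Thus Assumptions 1, 2 and 4 hold. Also $f(0,\phi)=f(1,0)=1$.

Consider the $N$ inputs that the learner would choose if it observed only zeros. They are independent of $\phi$. By (F.1), with probability at least $1-Ne^{-3d/8}$ none is within $1/2$ of $\phi$, and then the state does remain zero. By averaging, some fixed $\phi$ has this property.

Take $Q_t=(x-1)^2+\|u\|^2$, $Q_H=(x-1)^2$ and $\xi_{\rm init}=0$. Then $\mathcal J^\star\le2$, while a run that stays at zero costs more than $H$. ∎

**Proof of Theorem 4(b).** Put $\lambda=L/32$, write $u=(u',u'')\in\mathbb R\times\mathbb R^d$, and let $f(x,u)=u'+\lambda\psi(u''-\phi)$. Assumptions 1–3 hold with $k=1$. Take $Q_t=(x-\lambda)^2+\|u\|^2$, $Q_H=(x-\lambda)^2$ and $\xi_{\rm init}=\lambda$. The constant input $(0,\phi)$ shows that $\mathcal J^\star\le H$.

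Compare with the learner's behavior on the system $f=u'$, as in (a). For some $\phi$, with the stated probability none of the first $N$ inputs or queries meets the bump. Then $x_{t+1}=u'_t$ throughout, and a run costs at least

$$\sum_{t<H}\big((u_t'-\lambda)^2+(u_t')^2\big)\ge H\lambda^2/2\ge L^2\mathcal J^\star/2048.\qquad∎$$

**Proof of Theorem 4(c).** The assumptions hold with $k=1$, using $\delta u=\xi'\phi/\|\phi\|^2$.

Draw $\phi\sim\mathcal N(0,I/d)$. Draw the $w_t$ independently with density $\omega^{-1}\cos^2(\pi w/(2\omega))$ on $[-\omega,\omega]$, whose Fisher information for location is $\pi^2/\omega^2$. Given the learner's random bits, the scores of successive transitions are martingale differences. So the Fisher information of $x_1,\dots,x_{N-1}$ about $\phi$ has trace at most $\mathcal I=N\pi^2B^2/\omega^2$.

The van Trees inequality (Gill and Levit, 1995) states that any estimator of a $d$-dimensional parameter has Bayes squared error at least $d^2$ divided by the sum of the traces of the prior information and the expected data information. The prior contributes $d^2$. The posterior mean $\hat\phi$ therefore satisfies

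$$1-\mathbb E\|\hat\phi\|^2=\mathbb E\|\phi-\hat\phi\|^2\ge\frac{d^2}{d^2+\mathcal I}.$$

Hence $\mathbb E\|\hat\phi\|^2\le\mathcal I/d^2$, and $\mathbb Ex_N=\mathbb E\langle\hat\phi,u_{N-1}\rangle\le B\sqrt{\mathcal I}/d$.

For large $d$, we have $\frac12\le\|\phi\|\le2$ except with probability $(100B)^{-2}$. So $x_N\ge1/2$ except with probability $2(100B)^{-2}$. Since $\mathbb Ex_N^2\le2B^2$, the Cauchy–Schwarz inequality gives $\mathbb Ex_N\ge1/4$. Therefore $\mathcal I\ge d^2/(16B^2)$, which is the claimed bound on $N$. ∎
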